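# Piecemeal Learning of General Graphs: The Competitive Ratio and the Value of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecemeal learner must traverse all $m$ edges of an unknown $n$-vertex graph of radius $r$, in round trips of at most $B=(2+\alpha)r$ steps. We take $B$ even. We show that for small $\alpha>0$ the best competitive ratio is $\Theta(\log(1/\alpha))$, with or without randomization. The earlier bound was $O(1/\alpha^2)$.

We also find the best leading constant for dense graphs. If $m/n$ and $\alpha r$ exceed a fixed polynomial in $\log n$ and $1/\varepsilon$, a randomized learner needs only $(1+\varepsilon)(1+2/\alpha)m$ steps with high probability. Up to $\varepsilon$, this is optimal in the worst case even for a learner with a map. For each fixed rational $\alpha>0$, deterministic learners need asymptotically twice as many steps on some such graphs.

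## 1 Introduction

A robot that has to recharge at its base spends much of its time commuting. If a charge lasts for $(2+\alpha)r$ steps and the work lies at distance $r$, each useful step costs $\kappa=1+2/\alpha$ steps in all. We ask how much more the robot must pay because it has no map.

Betke, Rivest, and Singh [1] introduced this problem and solved it in $O(\kappa m)$ steps on grid graphs with rectangular obstacles. For general graphs and fixed $\alpha$, Awerbuch, Betke, Rivest, and Singh [2] obtained $O(m+n^{1+o(1)})$, Awerbuch and Kobourov [3] obtained $O(m+n\log^2 n)$, and Duncan, Kobourov, and Kumar [4] obtained $O(m)$. The last of these is the best earlier result we know. It simulates a tethered robot, which crosses nearly every edge at least twice. For $\alpha\le 1$ the simulation costs $O(m/\alpha+n/\alpha^2)$, so its competitive ratio is $O(1/\alpha^2)$.

Two questions have remained. Das, Dereniowski, and Uznański [7] proved a constant competitive ratio on trees, even for $\alpha=0$, and asked about more general graphs. Duncan et al. asked whether constrained exploration can approach one traversal per edge, as unconstrained exploration does (Panaite and Pelc [5]). Devismes, Dieudonné, and Labourel [6] showed that deterministic learners cannot achieve $m+O(n)$.

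This paper gives one algorithm for all graphs, the "sweep" algorithm, together with lower bounds. Throughout, $B$ is even and $0<\varepsilon\le1$.

- **The competitive ratio is $\Theta(1+\log\kappa)$.** The upper bound is deterministic. The lower bound holds for randomized learners on planar graphs of maximum degree three. For $\alpha=0$ the same holds with $\kappa=r$, on graphs that can be searched at all.
- **A randomized learner can cross almost every edge just once, apart from commuting.** If $\alpha r\ge C\varepsilon^{-3}\ln^3 n$ for a suitable constant $C$, the cost is at most $\kappa\big((1+\varepsilon)m+O(\varepsilon^{-3}n\ln^6 n)\big)$ with high probability. The coefficient $\kappa$ of $m$ cannot be lowered, even off-line.
- **For deterministic learners the coefficient is $2\kappa$.** The cost is always at most $\kappa\big((2+\varepsilon)m+80n/\varepsilon\big)$. For fixed rational $\alpha>0$, every deterministic learner pays $(2-o(1))\kappa m$ on some graphs with $m=\Theta(n^{5/4})$ and $r=\Theta(\sqrt n)$.

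The second result improves on [4] even when $\alpha$ is constant. In the third, the coefficient $(2+\varepsilon)\kappa$ for fixed $\alpha$ can also be extracted from [4]. What is new there is the dependence on $\alpha$ and the lower bound.

We borrow several ideas. Exploring closest-first through pruned trees is due to Duncan et al. [4], and Bouchard, Dieudonné, Labourel, and Pelc [8] used such trees at varying scales. Nagarajan and Ravi [9] obtained a factor $O(\log(1/\alpha))$ in off-line vehicle routing by grouping vertices according to their spare fuel. Random walks that prefer unused edges are studied in [10, 11]. Our main new tool shows that, in any sufficiently dense graph, long walks along random unexplored edges can on average be undone by much shorter walks along explored ones.

Section 2 fixes the model, and Section 3 bounds the off-line cost. Section 4 analyzes random trails. Section 5 presents the sweep algorithm and proves the main theorem. Section 6 gives the on-line lower bounds, and Section 7 lists open problems.

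## 2 The formal model

The environment is a connected simple undirected graph with $n\ge2$ vertices, $m$ edges, and start vertex $s$. The learner sees the edges at its current vertex in some order, and it recognizes vertices and edges that it has visited. It does not see where an unexplored edge leads. An edge is *explored* once it has been traversed.

A *phase* is a closed walk from $s$ of at most $B$ steps. A *piecemeal search* is a sequence of phases that explores every edge, and its *cost* is its total number of steps. Let $\mathrm{OPT}$ be the least cost when the graph is known. A learner is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every instance. The graph is fixed before the learner makes any random choices.

Let $d(v)$ be the distance from $s$ to $v$, and let $r=\max_v d(v)$. For an edge $e$, let $d(e)$ be the smaller of the distances of its ends. We assume that $B=2R$ is even and that a piecemeal search exists. A phase through $e$ has at least $2d(e)+1$ steps, so a search exists exactly when $d(e)\le R-1$ for all $e$. Put
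$$g=\max(1,R-r),\qquad \kappa=R/g .$$
If $B=(2+\alpha)r$ with $\alpha>0$, then $g=\alpha r/2$ and $\kappa=1+2/\alpha$. If $B=2r$, then $\kappa=r$.

Our algorithm is given only $B$ and $\varepsilon$. Our lower bounds hold even if the learner also knows $r$.

## 3 Off-line piecemeal search

The *price* of an edge is $p(e)=R/(R-d(e))$, so $1\le p(e)\le\kappa$. Let $P=\sum_e p(e)$. We will show that a learner can pay $O(P)$. The next lemma says that a map cannot save much more.

**Lemma 1** *$P\le(1+\ln\kappa)\,\mathrm{OPT}$.*

**Proof:** In a phase of length $\ell\le 2R$, step $i$ crosses an edge $e$ with $d(e)\le\min(i-1,\ell-i)$. These $\ell$ bounds are the $\ell$ smallest terms of the list $0,0,1,1,\dots,R-1,R-1$. An edge with $d(e)\le j$ has price at most $R/\max(g,R-j)$, which is nondecreasing in $j$. So the average price of a step is at most
$$\frac1R\sum_{k=1}^{R}\frac{R}{\max(g,k)}=1+\sum_{k=g+1}^{R}\frac1k\le 1+\ln\kappa .$$
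Sum over the phases of an optimal search. □

**Theorem 1** *For every $r\ge2$ and every even $B>2r$, there is a graph of radius $r$ with $n=2r$, $m=\binom r2+2r-1$, and $\mathrm{OPT}\ge\kappa\binom r2=(1-O(1/r))\kappa m$.*

**Proof:** Join $s$ by a path of $r-1$ edges to one vertex of a clique on $r+1$ vertices. There are $\binom r2$ edges with both ends at distance $r$. A phase of length $\ell$ that crosses any of them crosses at most $\ell-2r\le\ell(B-2r)/B=\ell/\kappa$ of them. □

## 4 Random trails

A *random trail* from $v$ repeatedly crosses an edge chosen uniformly among the unexplored edges at the current vertex. It stops after a prescribed number of steps, or earlier if no such edge exists. An *excursion* is a nonempty random trail followed by a shortest explored path back to $v$.

In this section we consider any learner that explores new edges only during excursions. Let $z$ be the number of its excursions and $Y$ the total length of their return paths. A return path is no longer than its trail, so $Y\le m$. We show that $Y$ is much smaller than $m$ when $m$ is much larger than both $n$ and $z$.

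### 4.1 Cutting trails into pieces

For the analysis only, we cut the trails into *pieces* as they are walked. Let $\lambda=2\lceil\log_2 n\rceil$.

At the start of a piece, let $H$ be the graph of unexplored edges and let $D(v)$ be the degree of $v$ in $H$. An edge of $H$ is *short* if, at this moment, its ends are joined by an explored path of at most $\lambda$ edges. Otherwise it is *long*.

Let the piece visit $x_0,x_1,\dots$, and let $D_i$ be the number of unexplored edges from which the learner chooses when it leaves $x_i$. Put
$$\Lambda_t=\prod_{i=0}^{t-1}\frac{D(x_i)}{D_i}.$$
The piece ends after step $t$ as soon as (a) the trail ends, (b) step $t$ crosses a long edge, or (c) $\Lambda_t>n$.

**Lemma 2** *There are at most $z+2n+\sqrt{mn}$ pieces.*

**Proof:** At most $z$ pieces end by rule (a).

For rule (b) we use the greedy spanner argument of Althöfer et al. [14]. The long edges that end pieces contain no cycle of length at most $\lambda$. Indeed, consider the edge of such a cycle that is explored last. The other edges ended earlier pieces, so this edge would have been short.

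A graph with at least $2n$ edges has a subgraph of minimum degree three, found by repeatedly deleting vertices of degree at most two. In this subgraph more than $n$ non-backtracking walks of length $\lambda/2$ leave any vertex. Two of them have the same end, which gives a cycle of length at most $\lambda$. So fewer than $2n$ pieces end by rule (b).

For rule (c), take a piece of length $t$. For each vertex $v$ that it leaves, put $\delta_v=\ln(D(v)/D_i)$, where $i$ is its last departure from $v$. Let $\delta=\sum_v\delta_v$. Every factor of $\Lambda_t$ is at most $e^{\delta}$, so a piece ending by rule (c) has $t\delta>\ln n$.

The number of unexplored edges at $v$ never increases. Hence the values of $\delta_v$ over all pieces sum to at most $\ln n$. Thus $\sum\delta\le n\ln n$ and $\sum t\le m$, where the sums range over pieces. By the Cauchy–Schwarz inequality,
$$\sum\sqrt{t\delta}\le\sqrt{mn\ln n}.$$
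Each piece ending by rule (c) contributes more than $\sqrt{\ln n}$, so there are at most $\sqrt{mn}$ of them. □

### 4.2 Returning from a trail

We use the Carne–Varopoulos bound [12, 13]. Let $Q$ be a finite Markov chain that is reversible with respect to positive weights $\pi$. Let $\rho(x,y)$ be the least number of steps in which it can move from $x$ to $y$. Then for $t\ge1$,
$$Q^t(x,y)\le 2\sqrt{\pi(y)/\pi(x)}\;e^{-\rho(x,y)^2/(2t)} .$$

**Lemma 3** *With probability at least $1-1/n$, the following holds for every piece. If its length is $t$, then when it ends, its two ends are joined by an explored path of length at most $5\lambda\sqrt{t\ln n}$.*

**Proof:** Condition on the history up to the start of a piece. Define a chain $Q$ on the vertices with $D(v)>0$ as follows. At $v$, choose one of the $D(v)$ edges of $H$ uniformly. Cross it if it is short, and otherwise stay at $v$. This chain is reversible with respect to $D$, and $\rho$ is the distance along short edges.

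Suppose that the piece has more than $t\ge1$ steps. Then its first $t$ steps use short edges, and $\Lambda_t\le n$. The probability of any particular such beginning $x_0,\dots,x_t$ is at most
$$\prod_{i<t}\frac1{D_i}=\Lambda_t\prod_{i<t}\frac1{D(x_i)}\le n\prod_{i<t}Q(x_i,x_{i+1}).$$
So the probability that the piece has more than $t$ steps and $x_t=y$ is at most $nQ^t(x_0,y)$. If $\rho(x_0,y)>4\sqrt{t\ln n}$, this is at most $2n^{3/2}\cdot n^{-8}$.

There are at most $m$ pieces, $m$ values of $t$, and $n$ vertices $y$. Since $m\le n^2/2$, all these events together have probability at most $1/n$.

If none of them occurs, a piece of length $t$ has $\rho(x_0,x_{t-1})\le4\sqrt{t\ln n}$. Replace each short edge by an explored path of at most $\lambda$ edges, and append the last step of the piece. □

**Theorem 2** *With probability at least $1-1/n$,*
$$Y\le5\lambda\sqrt{m\,(z+2n+\sqrt{mn})\ln n}.$$

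**Proof:** One explored way back from the end of a trail is to follow the paths of Lemma 3 for its pieces in reverse order. Hence $Y\le5\lambda\sqrt{\ln n}\sum\sqrt t$. Apply the Cauchy–Schwarz inequality, $\sum t\le m$, and Lemma 2. □

## 5 The sweep algorithm

### 5.1 Description of the sweep algorithm

The learner *marks* vertices and later *scans* them. To scan a vertex, it explores all remaining edges there by excursions and then marks all its neighbors. A vertex that is marked but not scanned is *open*. A trail may visit a vertex without marking it.

The learner keeps a forest $F$ on the marked vertices. Each vertex other than $s$ adds one explored edge to $F$ when it is marked. Each *round* removes a tree $T$ from $F$ and scans the open vertices of $T$. The scale $\tau$ of a round is proportional to the fuel that is spare at its location.

```
SWEEP(s, B, ε)
1  mark s;  F ← ∅
2  while some visited vertex has an unexplored edge      (one round)
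3     u ← an open vertex with a shortest explored path to s
4     go to u along that path
5     h ← R − d(u);  τ ← ⌊εh/18⌋
6     T ← CUT(u, τ);  delete the edges of T from F
7     walk around T depth-first, from u back to u,
         calling GROW(v, τ) at each open vertex v
8     return to s along the path of line 4

GROW(v, j)
1  while v has an unexplored edge
2     make an excursion from v with a trail of at most τ+1 steps
3  N ← the unmarked neighbors of v
4  declare v scanned;  mark each x in N and add {v,x} to F
5  if j > 1
6     for each x in N:  step to x;  GROW(x, j−1);  step back to v
```

Procedure CUT$(u,\tau)$ is a computation and needs no steps. It roots the component of $F$ containing $u$ at $u$. For every vertex at depth $\tau$ whose subtree reaches depth $2\tau$, it leaves out all proper descendants of that vertex. It returns the remaining tree $T$, which has depth at most $2\tau$. If $\tau=0$, then $T=\{u\}$.

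An *action* is an excursion, a step along $T$, or a step in line 6 of GROW. The steps taken in actions are called *work*. We divide each round into phases by the following rule.

> After an action, if the round has more actions to perform and the work in the current phase exceeds $2h-8\tau-2$, return to $s$. Then begin a new phase by going back to the same vertex. Use shortest explored paths both ways.

We call a phase ended by this rule *interrupted*. The *deterministic version* of the algorithm always takes the first unexplored edge in a trail. Only Theorem 4(c) and the upper bound in Theorem 7 use randomness.

### 5.2 Correctness of the sweep algorithm

**Lemma 4** *In every round, $u$ exists and is a nearest unscanned vertex to $s$, and the path of line 4 has length $d(u)$. Moreover $h\ge g$, and $\tau$ does not increase from round to round.*

**Proof:** Both ends of an unexplored edge $e$ are unscanned. Let $w$ be a nearest unscanned vertex. All earlier vertices on a shortest path to $w$ are scanned. So this path is explored and $w$ is open. The path chosen in line 3 therefore has length at most $d(w)\le d(u)$, which proves the first claim.

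We have $d(u)\le d(e)\le R-1$ and $d(u)\le r$, so $h\ge g$. The set of unscanned vertices only shrinks, so $d(u)$ never decreases. □

**Lemma 5** *After a round with scale $\tau$, every open vertex lies in a component of $F$ with at least $\tau$ edges. In every round but the first, $T$ has at least $\tau$ edges.*

**Proof:** We use induction on the rounds. Consider a vertex that is open after a round.

If it was marked during the round, it ends a path of at least $\tau$ edges added by GROW. Otherwise it was open before the round and is not in $T$. This cannot happen in the first round. If CUT left it out, it lies in a subtree of height at least $\tau$ whose edges remain in $F$. If it lay in another component, that component has lost no edges, and the induction hypothesis applies because $\tau$ has not increased.

For the second claim, either $T$ is the whole component of $u$ and the first claim applies, or $T$ contains a path of $\tau$ edges. □

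**Theorem 3** *SWEEP is a piecemeal search. Each interrupted phase contains at least $2h(1-\varepsilon/4)$ steps of work.*

**Proof:** Each round scans $u$, so the loop ends. Since the graph is connected, every edge has then been explored.

Every action begins and ends within $3\tau$ explored steps of $u$, namely $2\tau$ in $T$ and $\tau$ in GROW. An action has at most $2\tau+2$ steps. The threshold $2h-8\tau-2$ is nonnegative, since $h\ge\max(1,18\tau)$. So a phase contains at most $2h-6\tau$ steps of work, and its length is at most
$$2(d(u)+3\tau)+2h-6\tau=B.$$

If $\tau\ge1$, an interrupted phase has at least $2h-8\tau-1\ge2h-9\tau\ge2h(1-\varepsilon/4)$ steps of work. If $\tau=0$, every action is an excursion of exactly two steps, so an interrupted phase has $2h$ steps of work. □

### 5.3 Efficiency of the sweep algorithm

**Lemma 6** *The cost of SWEEP is $O(P/\varepsilon)$. It is also at most*
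$$\kappa\big((1+\varepsilon/2)(m+Y)+80n/\varepsilon\big).$$

**Proof:** We charge the cost of each round to edges, in units of $R/h$ steps.

*Work.* By Theorem 3, an interrupted phase costs at most $B\le(1+\varepsilon/2)R/h$ times its work. We therefore charge $1+\varepsilon/2$ units for every step of work. This pays for all interrupted phases, and for the work in the last phase of the round. The charge for an excursion is spread evenly over the edges of its trail. The charge for any other step goes to the edge crossed.

Every edge lies on exactly one trail. Fewer than $n$ edges ever enter $F$, and none enters twice. Each of them is crossed by at most four further actions, two in GROW and two in the walk around some $T$. So the total work is at most $m+Y+4n$.

*Commuting in the last phase of a round.* The first round has $u=s$, so this commuting is one shortest explored path and has fewer than $n$ steps. In any later round it costs at most
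$$B=2h\cdot\frac Rh<\frac{36}{\varepsilon}(\tau+1)\frac Rh .$$
We charge $36/\varepsilon$ units to each edge of $T$ and to the edge that entered $F$ when $u$ was marked. By Lemma 5 this suffices. Only edges that have entered $F$ receive this charge, and each receives it at most twice.

A unit is at most $\kappa$ by Lemma 4. The total cost is therefore at most
$$n+\kappa\big((1+\varepsilon/2)(m+Y+4n)+72n/\varepsilon\big),$$
which gives the second bound.

For the first bound, note that every edge receives $O(1/\varepsilon)$ units in all, because a return path is no longer than its trail. An edge $e$ charged in a round has both ends within distance $4\tau+1$ of $u$. Hence $R-d(e)\le h+4\tau+1\le3h$, and the unit $R/h$ is at most $3p(e)$. Finally, $n-1\le m\le P$. □

We can now prove the main theorem.

**Theorem 4** *There is an absolute constant $C$ such that the following hold for every $0<\varepsilon\le1$, every graph, and every even $B$ for which a piecemeal search exists.*

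*(a) For all choices of trail edges, SWEEP costs at most $(C/\varepsilon)(1+\ln\kappa)\,\mathrm{OPT}$.*

*(b) For all choices of trail edges, SWEEP costs at most $\kappa\big((2+\varepsilon)m+80n/\varepsilon\big)$.*

*(c) If $R-r\ge C\varepsilon^{-3}\ln^3n$, then with probability at least $1-1/n$ SWEEP costs at most*
$$\kappa\big((1+\varepsilon)m+C\varepsilon^{-3}n\ln^6n\big).$$

**Proof:** Part (a) follows from Lemmas 1 and 6. Part (b) follows from Lemma 6 and $Y\le m$.

For (c), each trail either has $\tau+1>\varepsilon g/18$ steps or uses up the last unexplored edge of the vertex where it stops. So $z\le18m/(\varepsilon g)+n$. Since $n\le2m$, Theorem 2 gives, with probability at least $1-1/n$,
$$Y\le C_1\frac{m\ln^{3/2}n}{\sqrt{\varepsilon g}}+C_1m^{3/4}n^{1/4}\ln^{3/2}n$$
for an absolute constant $C_1$.

If $C$ is large enough, the first term is at most $\varepsilon m/6$. By the weighted inequality of arithmetic and geometric means, the second is at most $\varepsilon m/6+O(\varepsilon^{-3}n\ln^6n)$. Thus
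$$Y\le\varepsilon m/3+O(\varepsilon^{-3}n\ln^6n).\tag{1}$$
Substitute this in Lemma 6 and use $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$. □

If also $m/n\ge C\varepsilon^{-4}\ln^6n$, the bound in (c) is at most $(1+2\varepsilon)\kappa m$. For fixed $\alpha>0$ and $\varepsilon$, the graphs of Theorem 1 meet both conditions when $r$ is large. So the coefficient $\kappa$ is optimal.

## 6 Lower bounds

### 6.1 The competitive ratio

When two roads merge, a newcomer cannot tell the road ahead from the other road back. We repeat this difficulty at geometrically decreasing scales.

**Theorem 5** *Let $B\ge2r$ be even, with $\kappa\ge40$. For every randomized learner there is a planar graph of radius $r$ and maximum degree three on which its expected cost is at least $\frac14\log_5(\kappa/8)\cdot\mathrm{OPT}$.*

**Proof:** Put $\sigma=B-2r$ and $L=\lfloor\log_5(r/(\sigma+2))\rfloor$. Since $r\ge R/2$ and $\sigma+2\le4g$, we have $L\ge\lfloor\log_5(\kappa/8)\rfloor\ge1$.

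For $1\le j\le L$, let $\ell_j=5^{L-j}(\sigma+2)$, an even number. Join $x_j$ to $y_j$ by two parallel paths of length $\ell_j$, and join $y_j$ to $x_{j+1}$ by one path of length $\ell_j$. Join $s$ to $x_1$ by a path of length $r-2\sum_j\ell_j\ge r/2$. The radius is $r$. One phase of length $2r$ covers the graph, going out on one side of each cycle and back on the other. So $\mathrm{OPT}\le2r$.

Order the edges at each vertex uniformly at random. We claim that, for each $j$, the first visits to $x_j$ and $x_{j+1}$ fall in different phases with probability at least $1/2$.

If they fall in the same phase, the number of steps between them is at most
$$B-d(x_j)-d(x_{j+1})=\sigma+4\sum_{i>j}\ell_i+2\ell_j=3\ell_j-2 .$$
A walk from $x_j$ to $x_{j+1}$ that visits the midpoints of both parallel paths has at least $3\ell_j$ steps. So it suffices to show that, with probability at least $1/2$, the learner visits both midpoints before $x_{j+1}$.

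Condition on the history up to its first arrival at $y_j$, along one of the parallel paths. Let $a$ be the midpoint of the other, and let $b$ be the midpoint of the path from $y_j$ to $x_{j+1}$. If $a$ has been visited, we are done.

Otherwise the interiors of the paths from $y_j$ to $a$ and to $b$ are unvisited and have the same length. Exchange the positions of these two paths in the order at $y_j$, and exchange the orders at their corresponding interior vertices. This preserves the conditional distribution. It also preserves everything the learner sees before it reaches $a$ or $b$, and it turns a run that reaches $b$ first into one that reaches $a$ first. So $a$ comes first with probability at least $1/2$, which proves the claim.

The expected number of phases that visit $x_1$ is therefore at least $1+L/2$, and each has at least $r$ steps. Hence for some fixed ordering the expected cost is at least $\frac14(L+2)\,\mathrm{OPT}$. □

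Together with Theorem 4(a) for $\varepsilon=1$, this shows that the best competitive ratio is $\Theta(1+\log\kappa)$ for every $r$ and every even $B\ge2r$.

### 6.2 Deterministic learners

As in Devismes et al. [6], an adversary steers the learner down a layered graph whose radius is kept small by a hidden hub. We add a slowly branching skeleton. It lets the adversary steer on almost every edge, and this yields the exact constant.

**Theorem 6** *Fix a rational $\alpha>0$ and a deterministic learner. For infinitely many $q$ there is a graph with $r=q^2$, $n=\Theta(q^4)$, and $m=\Theta(q^5)$ on which the learner, with $B=(2+\alpha)r$, pays at least $(2-o(1))\kappa m$.*

**Proof:** Take $q$ large, with $\alpha q^2$ an even integer. Put
$$N=q^4,\qquad J=q(\lfloor\log_2N\rfloor+1),\qquad d_0=r-2J-3 .$$
Note that $J=o(r)$. The *skeleton* is the infinite rooted tree in which a vertex has two children if its depth is $-1$ modulo $q$, and one child otherwise. Layers $0,1,2,\dots$ are disjoint copies of the skeleton. A path of length $d_0$ joins $s$ to the root of layer $0$.

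*The adversary.* When a layer vertex is first visited, it shows the edges just described and $q$ additional *ordinary* edges. The adversary decides which edge is which only as they are explored. A visited layer vertex is *live* while fewer than $q$ of its ordinary edges are explored.

Suppose that the learner takes an unexplored edge from a vertex $v$ in layer $i$.

- If $v$ is not live, the edge is one of its unexplored skeleton edges.
- If $v$ is live, the edge is ordinary. It leads to a live vertex of layer $i+1$ that is not yet adjacent to $v$, if there is one. Otherwise it *opens* an unvisited vertex of layer $i+1$ whose parent has been visited, or the root if that layer is untouched.

In each layer, the visited vertices thus form a subtree containing the root. The adversary stops when $N$ layer vertices have been visited.

*Completing the graph.* At any moment after layer $0$ is entered, up to the stop, the play extends to a simple graph of radius $r$ as follows. Keep the visited vertices and their unvisited children, which we call *stubs*. End each unexplored ordinary edge at a new leaf. Join a new *hub* to all stubs.

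A skeleton vertex has more than $N$ descendants $J$ levels below it, so every visited layer vertex is within distance $J$ of a stub. The hub is therefore within $d_0+J+1$ of $s$, and every vertex is within $d_0+2J+3=r$. Hang a path from the hub to make the radius exactly $r$.

This graph agrees with all that the learner has seen, and it has unexplored edges. So a correct learner keeps its phases within $B$ steps and plays on until the stop. We take the completion at that moment.

*Few vertices are live.* Consider a layer with $N_i>0$ visited vertices, and the last time a vertex was opened in it. For layer $0$, take the first visit to its root. Just after this time the layer has at most $q$ live vertices, because at an opening all other live vertices of the layer are joined to $v$ by ordinary edges.

Every vertex visited later is first entered from its parent, which is then not live. So a later vertex that is still live at the stop has no visited child. It is a leaf of the visited subtree.

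This subtree has at most $1+N_i/q$ leaves. Indeed, each branching vertex forms a path of $q$ vertices with its $q-1$ nearest ancestors, and these paths are disjoint. At most $B=O(q^2)$ layers are entered. So the number of live vertices at the stop is at most
$$B(q+1)+N/q=O(q^3).$$

Let $M$ be the number of ordinary edges explored by then. The count above gives $M=(1-o(1))qN/2$. The completion has $O(q^4)$ other edges and $\Theta(q^4)$ vertices, so $m=(1+o(1))M$.

*The cost.* Each of the $M$ edges was first crossed from some layer $i$ to layer $i+1$. Consider a phase of length $\ell$ that enters the layers and ends before the stop. It spends at least $2d_0$ steps on the initial path, and it moves between layers equally often in each direction. So the number of ordinary edges it explores is at most
$$\frac\ell2-d_0\le\ell\,\frac{B-2d_0}{2B}.$$
The phase in progress at the stop has explored at most $B$ edges. The cost is therefore at least
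$$\frac{2B(M-B)}{\alpha r+4J+6}=(2-o(1))\kappa m .\qquad\square$$

For fixed $\varepsilon$ and large $q$, these graphs satisfy the hypothesis of Theorem 4(c), and $n\ln^6n=o(m)$. So randomization saves a factor of two on them.

### 6.3 A distance constraint

The same separation holds in the *distance-constrained* model of [4, 6]. There the learner never has to return, but must always know an explored path of length at most $R$ to $s$.

**Theorem 7** *In the distance-constrained model, if $R-r\ge C\varepsilon^{-3}\ln^3n$, a randomized learner pays at most*
$$(1+\varepsilon)m+O(\kappa n/\varepsilon+\varepsilon^{-3}n\ln^6n)$$
*with probability at least $1-1/n$. For fixed rational $\alpha>0$ and $R=(1+\alpha/2)r$, every deterministic learner pays $(2-o(1))m$ on some graphs with the parameters of Theorem 6.*

**Proof:** Run SWEEP without interruptions. During actions the learner is within $4\tau+1\le h$ explored steps of $u$, so the constraint holds. The work is at most $m+Y+4n$, and commuting costs at most $72\kappa n/\varepsilon$ by the proof of Lemma 6. Now apply (1).

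For the lower bound, use the adversary of Theorem 6. Before the stop, every explored path from $s$ to layer $i$ has at least $i$ edges, so the learner never passes layer $R$. The count of live vertices therefore still holds. The learner makes at least $M$ steps to a later layer, and hence at least $M-R$ steps to an earlier one. □

## 7 Conclusions

We have determined the competitive ratio of piecemeal search up to a constant factor. For dense graphs with enough spare fuel, we have also determined the leading constant of the worst-case cost, with and without randomization. The following questions remain open:

- Can the logarithmic factors in Theorem 4(c) be removed?
- What is the best leading constant on sparse graphs? On city-block graphs, the ray algorithm of [1] still has a better constant than Theorem 4(b) gives.
- Do city-block graphs admit a competitive ratio independent of $\alpha$, as trees do?
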